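# Stability of the asymptotic constant: A Weyl law for kernel interpolation on arbitrary sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For kernels of Sobolev smoothness $\tau>d/2$, the worst-case error of interpolation in $n$ optimal points is usually known only up to constant factors. We find its exact asymptotics for kernels that have a principal part. These include the Matérn kernels, their versions with variable amplitude, and their restrictions to closed smooth submanifolds.

On every relatively compact set, the minimal uniform error multiplied by $n^{\tau/d-1/2}$ converges. For a Matérn kernel the limit depends on the set only through the volume of its closure. The analogous law holds for all $L^q$ errors and for quadrature on measurable sets. If the volume is positive, asymptotically optimal points have an explicit limit distribution. The universal constant in the law is characterized by an extremal problem on the cube, but not evaluated in closed form.

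We also describe weak $P$-greedy points without assumptions on the boundary. If the closure has positive volume, their limit distributions lie within an explicit distance of the optimal one, and this distance tends to zero as $\tau/d\to\infty$. They are quasi-uniform on every bounded infinite subset of $\mathbb R^d$ if and only if $\tau<d/2+1$.

## 1 Introduction

Let $k$ be a strictly positive definite kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H$ and norm $\|\cdot\|$. The interpolant of $f\in\mathcal H$ in a finite set $X$ is its orthogonal projection $\Pi_Xf$ onto the span of the functions $k(\cdot,x)$, $x\in X$. The worst-case error at a point is the power function
$$
P_X(x):=\sup_{\|f\|\le1}|f(x)-\Pi_Xf(x)|.
$$
The best uniform accuracy that $n$ points can give on a bounded set $\Omega$ is therefore
$$
e_n(\Omega):=\inf_{X\subset\Omega,\ \#X\le n}\ \sup_{x\in\Omega}P_X(x).
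$$

If $\mathcal H$ is norm equivalent to $H^\tau(\mathbb R^d)$ and $\Omega$ is a Lipschitz domain, then $e_n(\Omega)$ has order $n^{1/2-\tau/d}$. Wenzel, Santin and Haasdonk (2022) showed that the upper bound passes to arbitrary subsets, at the price of a larger constant. Their experiments on a domain with cusps suggest more: the constant becomes smaller on the subset, and the greedy points spread evenly. They left the distribution of greedy points on such domains as an open problem.

This paper shows that the shape of $\Omega$ does not affect the leading term of the error at all. For a Matérn kernel and every bounded set $\Omega\subset\mathbb R^d$,
$$
\lim_{n\to\infty}n^{\tau/d-1/2}\,e_n(\Omega)=c_k\,|\overline\Omega|^{\tau/d-1/2},
\tag{1}
$$
where $|\cdot|$ is Lebesgue measure and $c_k\in(0,\infty)$ does not depend on $\Omega$. If $|\overline\Omega|>0$, all asymptotically optimal point sets equidistribute on $\overline\Omega$. For $d\ge2$ we know of no earlier proof that the limit exists, even on a cube. The full statement, Theorem 10, also covers $L^q$ errors, quadrature, manifolds, and kernels that are not translation invariant.

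Section 2 fixes notation and reviews earlier work. Section 3 treats a model problem on the cube. Section 4 transfers it to kernels, proves the main result, and applies it to Sobolev spaces and greedy points. Section 5 compares (1) with published experiments, and Section 6 lists what remains open.

## 2 Background

Throughout, $\tau>d/2$ and $s:=\tau-d/2$. The kernel is defined on a smooth $d$-dimensional manifold $M$ without boundary, which carries a smooth positive measure $|\cdot|$. The basic case is $M=\mathbb R^d$.

### 2.1 Worst-case errors and greedy points

Write $\|f\|_{q,S}$ for the $L^q(S)$ norm if $q<\infty$, and $\|f\|_{\infty,S}:=\sup_S|f|$. We fix one of the following error criteria:

- approximation, $J_S(f):=\|f\|_{q,S}$ with $1\le q\le\infty$;
- quadrature, $J_S(f):=|\int_Sf|$, in which case we put $q:=1$.

If $q<\infty$, all sets are assumed measurable and $S^*:=S$. If $q=\infty$, sets are arbitrary and $S^*:=\overline S$. For finite $X\subset M$ let
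$$
e(X,\Omega):=\sup_{\|f\|\le1}J_\Omega(f-\Pi_Xf)=\sup\{J_\Omega(f):\|f\|\le1,\ f|_X=0\}.
$$
From now on $e_n(\Omega)$ is the infimum of $e(X,\Omega)$ over $X\subset\Omega$ with $\#X\le n$. Kernel interpolation is an optimal recovery method, so no algorithm using $n$ values in $\Omega$ has a smaller worst-case error. Replacing $\mathcal H$ by the native space of the restricted kernel on $\Omega$ leaves $e_n(\Omega)$ unchanged (Wendland, 2005, Section 10.7).

Three exponents will occur:
$$
\alpha:=\frac sd+\min\Big\{\frac1q,\frac12\Big\},\qquad
\frac1p:=\frac sd+\frac1q,\qquad
\frac1r:=\frac1p-\alpha=\Big(\frac1q-\frac12\Big)_+ .
$$
For finitely many disjoint sets $S_i$ and numbers $b_i\ge0$ we have
$$
J_{\bigcup S_i}(f)\le\big\|(J_{S_i}(f))_i\big\|_{\ell^q},
\qquad
\max_{\|y\|_{\ell^2}\le1}\|(b_iy_i)_i\|_{\ell^q}=\|b\|_{\ell^r}.
\tag{2}
$$

The weak $P$-greedy algorithm with parameter $\gamma\in(0,1]$ starts from $X_0=\emptyset$. It forms $X_{n+1}=X_n\cup\{x_{n+1}\}$ with any $x_{n+1}\in\Omega$ such that
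$$
P_{X_n}(x_{n+1})\ge\gamma\sigma_n,\qquad \sigma_n:=\sup_\Omega P_{X_n}.
\tag{3}
$$

### 2.2 Sobolev seminorms on cubes

Write $\tau=l+\beta$ with $l\in\mathbb N_0$ and $0\le\beta<1$. For $U\subset\mathbb R^d$ put
$$
[f]_U^2:=\int_U|\nabla^lf|^2\quad(\beta=0),\qquad
[f]_U^2:=c_{d,\beta}\int_U\!\int_U\frac{|\nabla^lf(x)-\nabla^lf(y)|^2}{|x-y|^{d+2\beta}}\,dx\,dy\quad(\beta>0).
$$
The normalization is such that $[f]^2:=[f]^2_{\mathbb R^d}=(2\pi)^{-d}\int|\xi|^{2\tau}|\hat f(\xi)|^2d\xi$.

Cubes are half-open and $Q:=[0,1)^d$. The partition of $Q$ into $m^d$ congruent cubes is denoted by $\mathcal T_m$. For a cube $T$, the sets $(S\cap T)^*$ and $S^*\cap T$ differ by a null set. Let $\mathcal P$ be the space of polynomials of degree less than $\tau$, and $D:=\dim\mathcal P$. Functions in $H^\tau$ are identified with their continuous representatives. We use the following standard facts, in which $T$ is a cube of side $t$.

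- **(S1)** For disjoint $U_i\subset U$ we have $\sum_i[f]_{U_i}^2\le[f]_U^2$.
- **(S2)** Rescaling from $Q$ to $T$ multiplies the quotient $J_S(f)/[f]_Q$ by $t^{s+d/q}=|T|^{1/p}$. The same holds for $J_S(f)/[f]$.
- **(S3)** The expression $\|f\|_{2,Q}+[f]_Q$ is an equivalent norm on $H^\tau(Q)$, and this space embeds compactly into $C(\overline Q)$. Moreover, $\min_{u\in\mathcal P}\sup_T|f-u|\le C_Bt^s[f]_T$ (Dupont and Scott, 1980).
- **(S4)** If $f$ is supported in $T$, then $\|f\|_{2,\mathbb R^d}\le Ct^\tau[f]$.
- **(S5)** For $\chi\in C_c^\infty(\operatorname{int}T)$ and $\zeta>0$ there is $C$ such that $[\chi f]\le(\sup|\chi|+\zeta)[f]_T+C\|f\|_{2,T}$ for all $f\in H^\tau(T)$. A proof is given in Appendix A.

### 2.3 Related work

The order $n^{-\alpha}$ on Lipschitz domains is classical (Narcowich, Ward and Wendland, 2005; Novak and Triebel, 2006). Error bounds on submanifolds are due to Fuselier and Wright (2012). For general bounded kernels, Neumayer, Pozharska and Ullrich (2026) and Neumayer and Ullrich (2026) compare the uniform error with Gelfand widths. These results involve constant factors or oversampling, and so do not give a limit.

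Exact constants are known in other settings. If arbitrary linear functionals replace function values and $q=2$, they follow from Weyl's law in the general form of Birman and Solomyak (1980). For function values in one dimension there is the theory of Sacks and Ylvisaker (1966); see Ritter (2000). In several dimensions there are constants for quadrature with lattice or locally lattice nodes (Sobolev and Vaskevich, 1997; Stein, 1995). With free nodes they are known for Lipschitz and Hölder classes, where the problem reduces to covering or quantization (Graf and Luschgy, 2000; Gruber, 2004). Novak (2020) asks how generally asymptotic constants depend only on the volume of the domain. Corollary 11 answers this for function values in Hilbertian Sobolev spaces.

The outline of our proof is familiar: solve a problem on a cube, tile, and freeze coefficients. It is used in spectral asymptotics, in quantization, and for Riesz energies (Hardin and Saff, 2005). The closest instances concern the placement of small balls or curves as Dirichlet regions for the Laplacian (Buttazzo, Santambrogio and Varchon, 2006; Tilli and Zucco, 2013). Here the norm may be nonlocal and of any order $\tau>d/2$, and the points must lie in a set that may have no interior.

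De Marchi, Schaback and Wendland (2005) showed that good points have small fill distance. Rates for $P$-greedy are due to Santin and Haasdonk (2017), and quasi-uniformity of greedy points on Lipschitz domains was studied by Wenzel, Santin and Haasdonk (2021). Quasi-uniformity does not determine a limit distribution.

## 3 Analysis of a model problem on the cube

No kernel appears in this section. We first show that sets of small volume need few points. We then show that all subsets of almost full volume behave like the cube.

### 3.1 Sets of small volume

**Lemma 1.** Let $T$ be a cube of side $t$ and $S\subset T$. There is $Y\subset S$ with $\#Y\le D$ such that
$$
\sup_S|f|\le C_0t^s[f]_T\qquad\text{for all }f\in H^\tau(T)\text{ with }f|_Y=0,
$$
where $C_0:=(1+2D)C_B$.

*Proof.* We may assume $S\ne\emptyset$. Take a basis of $\mathcal P|_S$. Choose $Y\subset S$ with $\#Y=\dim\mathcal P|_S$ so that the modulus of the Vandermonde determinant is at least half its supremum. The Lagrange polynomials are then bounded by $2$ on $S$, so $\sup_S|u|\le2D\max_Y|u|$ for $u\in\mathcal P$. If $f|_Y=0$, this gives $\sup_S|f|\le(1+2D)\sup_T|f-u|$. Now apply (S3). ∎

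We call $Y$ a set of *local points* for $S$ in $T$. If $T\in\mathcal T_m$, functions vanishing on $Y$ satisfy
$$
\|f\|_{q,S}\le C_0\,(|S|/|T|)^{1/q}\,m^{-d/p}[f]_T,
\tag{4}
$$
where the factor $(|S|/|T|)^{1/q}$ is omitted for $q=\infty$.

Such bounds can be summed by (2) and (S1). Let $\mathcal T\subset\mathcal T_m$ have union $V$. Then
$$
J_{S\cap T}(f)\le b\,m^{-d/p}[f]_T\ \text{ for all }T\in\mathcal T
\quad\Longrightarrow\quad
J_{S\cap V}(f)\le b\,m^{-d\alpha}[f]_Q .
\tag{5}
$$
The same holds with $\|\cdot\|_{q}$ in place of $J$.

**Lemma 2.** For every $\eta>0$ there is $\delta>0$ with the following property. If $A\subset Q$ and $|A^*|<\delta$, then for all large $n$ there is $Y\subset A$ with $\#Y\le\eta n$ and
$$
\|f\|_{q,A}\le\eta n^{-\alpha}[f]_Q\qquad\text{for all }f\in H^\tau(Q)\text{ with }f|_Y=0 .
$$

*Proof.* Let $m_0:=\lfloor(\eta n/(2D))^{1/d}\rfloor$ and $m:=Lm_0$. Choose the integer $L=L(\eta)$ so that $C_0m^{-d\alpha}\le\eta n^{-\alpha}/2$ for large $n$.

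Let $q=\infty$. For large $n$, the cubes of $\mathcal T_m$ that meet $A$ have total volume less than $\delta$. Take local points for $A\cap T$ in each of them. This uses at most $D\delta m^d$ points, which is at most $\eta n$ for small $\delta$. The error bound follows from (4) and (5).

Let $q<\infty$. Call $T\in\mathcal T_{m_0}$ heavy if $|A\cap T|>\sqrt\delta\,|T|$. There are at most $\sqrt\delta\,m_0^d$ heavy cubes. Take local points for $A\cap T$ in every cube of $\mathcal T_{m_0}$ that is not heavy, and in every cube of $\mathcal T_m$ contained in a heavy one. This uses at most $\eta n/2+D\sqrt\delta\,m^d$ points. By (4) and (5),
$$
\|f\|_{q,A}\le C_0\big(\delta^{1/(2q)}m_0^{-d\alpha}+m^{-d\alpha}\big)[f]_Q .
$$
Both requirements hold if $\delta$ is small in terms of $\eta$. ∎

### 3.2 Sets of almost full volume

A finite set $Z\subset Q$ is unisolvent if no nonzero element of $\mathcal P$ vanishes on it. For such $Z$, (S3) shows that
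$$
\varepsilon(Z):=\sup\{J_Q(f):f\in H^\tau(Q),\ [f]_Q\le1,\ f|_Z=0\}
$$
is finite. The constant of our main result is
$$
\kappa:=\inf\{(\#Z)^\alpha\,\varepsilon(Z):Z\subset Q\text{ finite and unisolvent}\}.
\tag{6}
$$
It depends only on $d$, $\tau$ and the error criterion. For example, if $d=\tau=1$ and $q=\infty$, the best $N$ points give $\varepsilon(Z)=\frac12(N-\frac12)^{-1/2}$, so $\kappa=\frac12$.

**Lemma 3.** We have $0<\kappa<\infty$.

*Proof.* Only positivity needs proof. Let $N=\#Z$ and $m=\lceil(2N)^{1/d}\rceil$. At least $N$ cubes of $\mathcal T_m$ contain no point of $Z$. Let $f$ be the sum of rescaled copies of a fixed nonnegative bump in $N'\le N$ of these cubes. Then $J_Q(f)=c(N'm^{-d})^{1/q}$. Interpolation between $L^2$ and $H^{\lceil\tau\rceil}$ gives $[f]^2\le CN'm^{2s}$. Taking $N'=1$ for $q\ge2$ and $N'=N$ for $q<2$, we obtain $\varepsilon(Z)\ge c'N^{-\alpha}$. ∎

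**Proposition 4.** For every $\eta>0$ there is $\delta>0$ with the following property. If $S\subset Q$ and $|Q\setminus S^*|<\delta$, then for all large $n$ there is $X\subset S$ with $\#X\le n$ and
$$
J_S(f)\le(\kappa+\eta)\,n^{-\alpha}[f]_Q\qquad\text{for all }f\in H^\tau(Q)\text{ with }f|_X=0 .
$$

*Proof.* Fix $\zeta\in(0,1)$ and a unisolvent set $Z=\{z_1,\dots,z_N\}$ with $N^\alpha\varepsilon(Z)<\kappa+\zeta$.

We first move this pattern into almost full sets. We claim that there is $\delta_0>0$ such that every $S'\subset Q$ with $|Q\setminus S'^*|\le\delta_0$ contains a set $Z'$ of at most $N$ points with
$$
J_{S'}(f)\le(\kappa+\zeta)N^{-\alpha}[f]_Q\qquad\text{whenever }f|_{Z'}=0 .
\tag{7}
$$
Suppose not, and let $S_j$ be counterexamples with $|Q\setminus S_j^*|\to0$. Choose $z_{i,j}\in S_j$ with $z_{i,j}\to z_i$. There are $f_j$ with $\|f_j\|_{2,Q}+[f_j]_Q=1$ that vanish at $z_{1,j},\dots,z_{N,j}$ and violate (7) on $S_j$. By (S3), a subsequence converges weakly and uniformly to some $f$. Then $f|_Z=0$ and $J_{S_j}(f_j)\to J_Q(f)$. Along this subsequence,
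$$
(\kappa+\zeta)N^{-\alpha}\limsup_j[f_j]_Q\le J_Q(f)\le\varepsilon(Z)[f]_Q\le\varepsilon(Z)\liminf_j[f_j]_Q .
$$
Hence $[f_j]_Q\to0$. Thus $f\in\mathcal P$, and $f=0$ by unisolvence. This contradicts the normalization and proves the claim.

Now let $m:=\lfloor((1-\zeta)n/N)^{1/d}\rfloor$. In each $T\in\mathcal T_m$ with $|T\setminus S^*|\le\delta_0|T|$, take the points given by the rescaled claim for $S\cap T$. This uses at most $(1-\zeta)n$ points. By (S2) and (5), these cubes contribute at most $(\kappa+\zeta)(Nm^d)^{-\alpha}[f]_Q$ to $J_S(f)$.

At most $\delta m^d/\delta_0$ cubes remain. Divide each into $L^d$ congruent cubes $T'$ and take local points for $S\cap T'$. Choose $L=L(\zeta,N)$ so that their contribution $C_0(Lm)^{-d\alpha}[f]_Q$ is at most $\zeta n^{-\alpha}[f]_Q$ for large $n$. Then choose $\delta$ so that the number of added points, at most $DL^d\delta m^d/\delta_0$, does not exceed $\zeta n$. Altogether,
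$$
J_S(f)\le\big((\kappa+\zeta)(1-\zeta)^{-\alpha}+\zeta+o(1)\big)\,n^{-\alpha}[f]_Q .
$$
A small $\zeta$ gives the assertion. ∎

The matching lower bound uses functions with compact support, so that they can later be combined.

**Proposition 5.** For every $\eta>0$ there are $\delta>0$ and $C$ with the following property. If $S\subset Q$ and $|Q\setminus S^*|<\delta$, then for all large $n$ and every $X\subset\mathbb R^d$ with $\#X\le n$ there is $g\in H^\tau(\mathbb R^d)$, supported in $\operatorname{int}Q$, such that
$$
g|_X=0,\qquad[g]\le1,\qquad J_S(g)\ge(\kappa-\eta)n^{-\alpha},\qquad\sup|g|\le Cn^{-s/d}.
$$

*Proof.* Fix $0<\zeta<\min\{1,\kappa\}$. The number $\delta$ will depend on $\zeta$. Take a cube $Q'$ with closure in $\operatorname{int}Q$ and $|Q\setminus Q'|<\delta$. Take $\chi\in C_c^\infty(\operatorname{int}Q)$ with $0\le\chi\le1$ and $\chi=1$ on $Q'$. The set $S':=S\cap Q'$ satisfies $|Q\setminus S'^*|<2\delta$.

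We claim that, for small $\delta$ and large $n$, there is $Y\subset Q$ with $\#Y\le\zeta n$ and
$$
J_Q(f)\le(1+\zeta)J_S(\chi f)+\zeta n^{-\alpha}[f]_Q\qquad\text{whenever }f|_Y=0 .
\tag{8}
$$
For $q<\infty$ we have $J_Q(f)\le J_S(\chi f)+\|f\|_{q,Q\setminus S'}$, so Lemma 2 proves the claim.

For $q=\infty$ let $m:=\lceil(Kn)^{1/d}\rceil$, where $3C_0K^{-\alpha}=\zeta$. At most $2\sqrt\delta\,m^d$ cubes $T\in\mathcal T_m$ satisfy $|T\setminus\overline{S'}|>\sqrt\delta\,|T|$. Let $Y$ consist of local points for the whole of each such cube. Then $\#Y\le\zeta n$ for small $\delta$, and $|f|\le\zeta n^{-\alpha}[f]_Q$ on these cubes.

In any other cube $T$, every point lies within distance $C\delta^{1/(2d)}/m$ of $\overline{S'}\cap T$. For small $\delta$, Markov's inequality therefore gives $\sup_T|u|\le(1+\zeta)\sup_{\overline{S'}\cap T}|u|$ for all $u\in\mathcal P$. With (S3) we get
$$
\sup_T|f|\le(1+\zeta)\sup_{S'}|f|+3C_0m^{-s}[f]_T .
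$$
This proves (8).

Let $Y_0$ consist of local points for all cubes of $\mathcal T_{m_0}$, where $m_0:=\lfloor(\zeta n/D)^{1/d}\rfloor$. The set $Z:=(X\cap Q)\cup Y\cup Y_0$ is unisolvent and has at most $(1+2\zeta)n$ points. By (6) there is $f\in H^\tau(Q)$ with
$$
f|_Z=0,\qquad[f]_Q\le1,\qquad J_Q(f)\ge(\kappa-\zeta)\big((1+2\zeta)n\big)^{-\alpha}.
$$
Since $f$ vanishes on $Y_0$, we have $\sup_Q|f|\le C_0m_0^{-s}$. So (S5) gives $[\chi f]\le1+2\zeta$ for large $n$, independently of $X$. By (8), the function $g:=\chi f/(1+2\zeta)$ has the required properties when $\zeta$ is small. ∎

## 4 Kernel interpolation on arbitrary sets

### 4.1 Connection with the model problem

Norm equivalence with $H^\tau$ cannot determine a constant, since it is unaffected by multiplying the kernel by a positive number. We need the native norm to be local up to compact terms, and close to a multiple of $[\,\cdot\,]$ on small sets.

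**Definition 6.** The kernel $k$ has a *principal part of order $\tau$ with amplitude* $a\in C(M,(0,\infty))$ if the following hold.

- **(A1)** For every $\chi\in C_c^\infty(M)$, the operator $m_\chi f:=\chi f$ is bounded on $\mathcal H$, and $m_\chi-m_\chi^*$ is compact.
- **(A2)** For every $z\in M$ and $\eta>0$ there is a volume-preserving chart $U\ni z$ with the following property. A function $f$ with compact support in $U$ belongs to $\mathcal H$ exactly when it belongs to $H^\tau$ in these coordinates, and in that case
$$
(1+\eta)^{-1}[f]\le a(z)\|f\|\le(1+\eta)[f].
$$

These conditions imply that all functions in $\mathcal H$ are continuous and that $k(x,x)$ is locally bounded. The next lemma is proved in Appendix A.

**Lemma 7.** The following kernels have a principal part of order $\tau$.

1. $k(x,y)=\Phi(x-y)$ on $\mathbb R^d$, where $\hat\Phi$ is continuous and positive and $|\xi|^{2\tau}\hat\Phi(\xi)\to a^2\in(0,\infty)$ as $|\xi|\to\infty$. The amplitude is $a$. This includes all Matérn kernels.
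2. $b(x)k(x,y)b(y)$, where $k$ has amplitude $a$ and $b$ is smooth and positive. The amplitude is $ab$.
3. The kernel of $A^{-1}$ on a closed Riemannian manifold, where $A$ is a real, positive definite, classical pseudodifferential operator with principal symbol $a(x)^{-2}|\xi|^{2\tau}$. The amplitude is $a$.
4. The restriction of a Matérn kernel of order $\tau+(d'-d)/2$ on $\mathbb R^{d'}$ to a closed smooth $d$-dimensional submanifold with its surface measure. The amplitude is constant.

For the rest of Sections 4.1 and 4.2, $k$ has a principal part and $\Omega\subset M$ is nonempty and relatively compact. Define the finite measure
$$
\omega(A):=\int_{A\cap\Omega^*}a(x)^p\,dx .
$$

**Lemma 8.** Let $f_n$ and $g_n$ lie in the unit ball of $\mathcal H$ and converge weakly to $0$.

1. If finitely many $\chi_i\in C_c^\infty(M,[0,1])$ have disjoint supports, then $\limsup_n\sum_i\|\chi_if_n\|^2\le1$.
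2. If $f_n$ and $g_n$ are supported in two fixed disjoint compact sets, then $\langle f_n,g_n\rangle\to0$.

*Proof.* For $\zeta>0$, add the function $\chi_0:=(1+\zeta-\sum_i\chi_i^2)^{1/2}$, which differs from a constant by an element of $C_c^\infty(M)$. By (A1), $\|\chi_if_n\|^2=\langle\chi_i^2f_n,f_n\rangle+o(1)$ for each $i$, including $i=0$. The sum over $i$ is $(1+\zeta)\|f_n\|^2+o(1)$, which proves the first statement.

For the second, take $\chi$ equal to $1$ on the first compact set and $0$ on the second. Then $\langle f_n,g_n\rangle=\langle(m_\chi-m_\chi^*)f_n,g_n\rangle\to0$. ∎

Let $U\ni z$ be a chart as in (A2), so small that $a$ lies within a factor $1+\eta$ of $a(z)$ on $U$. A coordinate cube $B$ with compact closure in $U$ is called an *$\eta$-box*. We put $a_B:=a(z)$ and $w_B:=a_B^p|B|$.

**Lemma 9.** Let $O\subset M$ be open and $\eta,\delta\in(0,1)$. There are finitely many $\eta$-boxes $B_i$ with disjoint closures in $O$ such that
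$$
|B_i\setminus\Omega^*|<\delta|B_i|,\qquad\Big|(\Omega^*\cap O)\setminus\bigcup_iB_i\Big|<\delta .
$$
The sum $W:=\sum_iw_{B_i}$ then satisfies
$$
(1-\delta)(1+\eta)^{-p}W\le\omega(O)\le(1+\eta)^pW+\delta\max_{\overline\Omega}a^p .
\tag{9}
$$

*Proof.* Cover $\overline\Omega$ by finitely many charts $U_j$ of the above kind. By inner regularity there are disjoint compact sets $K_j\subset\Omega^*\cap O\cap U_j$ that exhaust $\Omega^*\cap O$ up to measure $\delta/2$.

In the $j$-th chart, take the cubes of a grid of width $t$ that meet $K_j$. For small $t$ their closures lie in $O\cap U_j$, and closures belonging to different $j$ are disjoint. Their total volume outside $K_j$ tends to $0$ with $t$. Hence so does the total volume of the cubes $T$ with $|T\setminus K_j|\ge\delta|T|/2$. Discard these and shrink the others slightly. Inequality (9) follows from the definitions. ∎

### 4.2 Main result

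**Theorem 10.** Let $k$ have a principal part of order $\tau>d/2$ with amplitude $a$. Let $\Omega\subset M$ be nonempty and relatively compact, and measurable if $q<\infty$.

1. With $\kappa$ from (6),
$$
\lim_{n\to\infty}n^\alpha e_n(\Omega)=\kappa\Big(\int_{\Omega^*}a(x)^p\,dx\Big)^{1/p}.
$$
The limit is the same if the points may be chosen anywhere in $M$.
2. Suppose $|\Omega^*|>0$. If $X_n\subset M$, $\#X_n\le n$ and $e(X_n,\Omega)/e_n(\Omega)\to1$, then
$$
\frac1n\sum_{x\in X_n}\delta_x\longrightarrow\frac{\omega}{\omega(M)}\qquad\text{weakly}.
$$

*Proof.* **Step 1: upper bound.** Fix finitely many $1$-boxes $B_j'$ that cover $\overline\Omega$. By (A1) and (A2), $[f]_{B_j'}\le C\|f\|$ for all $f\in\mathcal H$.

Given $\eta$, take a small $\delta$ and boxes $B_i$ from Lemma 9 with $O=M$. Write $a_i$ and $w_i$ for $a_{B_i}$ and $w_{B_i}$. The remainder $R:=\Omega\setminus\bigcup_iB_i$ satisfies $|R^*|<\delta$. For $\delta$ small in terms of $\eta$, and for large $n$, form $X_n\subset\Omega$ from three parts.

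- In $\Omega\cap B_i$, take at most $n_i:=\lfloor nw_i/W\rfloor$ points as in Proposition 4.
- Apply Lemma 2, with a suitably smaller tolerance, to each $R\cap B_j'$. This gives at most $\eta n$ points such that $\|f\|_{q,R}\le\eta n^{-\alpha}\|f\|$ whenever $f$ vanishes at them.
- Add the first $\lfloor\eta n\rfloor$ terms of a fixed sequence that is dense in $\Omega$.

Thus $\#X_n\le(1+2\eta)n$. If there are no boxes, the first part is absent and $W=0$.

Choose $f_n$ with $\|f_n\|\le1$, $f_n|_{X_n}=0$ and $J_\Omega(f_n)\ge(1-1/n)\,e(X_n,\Omega)$. After a projection, which changes no value on $\Omega$, we may assume that $f_n$ is orthogonal to all functions vanishing on $\Omega$. Every weak limit point has the same orthogonality. It also vanishes on the dense sequence, hence on $\Omega$. So $f_n\to0$ weakly.

Take cutoffs $\chi_i$ as in Lemma 8, each equal to $1$ on $B_i$ and supported in the chart of $B_i$. By (A2),
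$$
[f_n]_{B_i}\le[\chi_if_n]\le(1+\eta)a_i\|\chi_if_n\| .
$$
Proposition 4 and (S2) now give
$$
J_{\Omega\cap B_i}(f_n)\le(\kappa+\eta)(1+\eta)\,w_i^{1/p}n_i^{-\alpha}\,\|\chi_if_n\| .
$$
Here $n^\alpha w_i^{1/p}n_i^{-\alpha}\to W^\alpha w_i^{1/r}$, and the $\ell^r$ norm of these limits is $W^{1/p}$. By (2) and Lemma 8,
$$
\limsup_nn^\alpha e(X_n,\Omega)\le(\kappa+\eta)(1+\eta)W^{1/p}+\eta .
$$
Since $e_n(\Omega)$ is nonincreasing, $\limsup_n n^\alpha e_n(\Omega)$ is at most $(1+2\eta)^\alpha$ times the right-hand side. Let $\delta\to0$ and then $\eta\to0$. By (9),
$$
\limsup_nn^\alpha e_n(\Omega)\le\kappa\,\omega(M)^{1/p}.
$$

**Step 2: a local lower bound.** Let $X_n\subset M$ be arbitrary with $\#X_n\le n$. Suppose that $\frac1n\sum_{x\in X_n}\delta_x$ converges vaguely to $\nu$ along a subsequence. We show that, along this subsequence and for all disjoint open sets $O_1,O_2$,
$$
\liminf_nn^\alpha e(X_n,\Omega)\ge\kappa\,\Big\|\big(\omega(O_j)^{1/p}\,\nu(O_j)^{-\alpha}\big)_{j=1,2}\Big\|_{\ell^r}.
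\tag{10}
$$
An entry with $\omega(O_j)=0$ is read as $0$.

Given a small $\eta$, take $\delta$ no larger than in Proposition 5. Choose boxes $B_i$ in $O_1$ and in $O_2$ by Lemma 9. For $\zeta>0$ let $\nu_i:=\nu(\overline{B_i})+\zeta$. For large $n$, the box $B_i$ contains at most $\lfloor\nu_in\rfloor$ points of $X_n$.

By Proposition 5, (S2) and (A2), there are functions $f_{i,n}$ supported in $B_i$ and vanishing on $X_n$ such that
$$
\|f_{i,n}\|\le1,\qquad
J_\Omega(f_{i,n})\ge\frac{\kappa-\eta}{1+\eta}\,w_i^{1/p}(\nu_in)^{-\alpha},\qquad
\sup|f_{i,n}|\to0 .
$$
For quadrature, choose their signs so that $\int_\Omega f_{i,n}\ge0$.

A bounded sequence in $\mathcal H$ that tends to zero pointwise tends to zero weakly. For fixed $y_i\ge0$ with $\|y\|_{\ell^2}\le1$, Lemma 8 therefore gives $\|\sum_iy_if_{i,n}\|\le1+o(1)$. Since the supports are disjoint,
$$
J_\Omega\Big(\sum_iy_if_{i,n}\Big)=\big\|(y_iJ_\Omega(f_{i,n}))_i\big\|_{\ell^q}.
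$$
Optimizing over $y$ by (2), we get
$$
\liminf_nn^\alpha e(X_n,\Omega)\ge\frac{\kappa-\eta}{1+\eta}\,\big\|(w_i^{1/p}\nu_i^{-\alpha})_i\big\|_{\ell^r}.
$$
Let $I_j$ index the boxes in $O_j$. Hölder's inequality with $1/p=1/r+\alpha$ gives
$$
\Big(\sum_{i\in I_j}w_i\Big)^{1/p}\le\big\|(w_i^{1/p}\nu_i^{-\alpha})_{i\in I_j}\big\|_{\ell^r}\,\big(\nu(O_j)+\zeta\,\#I_j\big)^{\alpha}.
$$
Let $\zeta$, $\delta$ and $\eta$ tend to $0$ in this order. By (9), this proves (10).

Every subsequence has a vaguely convergent subsequence, whose limit satisfies $\nu(M)\le1$. So (10) with $O_1=M$ and $O_2=\emptyset$ gives $\liminf_nn^\alpha e(X_n,\Omega)\ge\kappa\,\omega(M)^{1/p}$. Together with Step 1, this proves part 1.

**Step 3: the limit distribution.** Let $X_n$ be as in part 2, let $\nu$ be a vague limit point, and put $\mu:=\omega/\omega(M)$. Take an open set $O$ with $\mu(\partial O)=0$. Apply (10) to $O_1=O$ and $O_2=M\setminus\overline O$. With $\mu_j=\mu(O_j)$ and $\nu_j=\nu(O_j)$ we obtain
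$$
\big\|(\mu_j^{1/p}\nu_j^{-\alpha})_j\big\|_{\ell^r}\le1,\qquad\mu_1+\mu_2=1,\qquad\nu_1+\nu_2\le1 .
$$
If $r=\infty$, then $1/p=\alpha$, so $\nu_j\ge\mu_j$ and equality follows. If $r<\infty$, the first inequality reads
$$
\sum_{\mu_j>0}\mu_j(\nu_j/\mu_j)^{-\alpha r}\le1 .
$$
The function $t\mapsto t^{-\alpha r}$ is strictly convex and decreasing, so Jensen's inequality again forces $\nu_j=\mu_j$.

Thus $\nu(O)=\mu(O)$. These sets $O$ include $M$, are closed under finite intersections, and generate the Borel sets. Hence $\nu=\mu$. No mass is lost, so the convergence is weak. ∎

### 4.3 Applications of the main result

#### 4.3.1 Stability of the constant and Sobolev spaces

For constant amplitude, the limit in Theorem 10 is $\kappa a|\Omega^*|^{1/p}$. This contains (1). If $\tilde\Omega\subset\Omega$ and $|\Omega^*|>0$, then
$$
\frac{e_n(\tilde\Omega)}{e_n(\Omega)}\longrightarrow\Big(\frac{|\tilde\Omega^*|}{|\Omega^*|}\Big)^{1/p}\le1 .
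\tag{11}
$$
The closure matters for $q=\infty$. If the boundary of an open set has positive measure, it attracts a positive fraction of the optimal points for the uniform error, but not for any $q<\infty$.

The same constant appears for intrinsic Sobolev norms.

**Corollary 11.** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and equip $H^\tau(\Omega)$, $\tau>d/2$, with the norm $(\|f\|_{2,\Omega}^2+[f]_\Omega^2)^{1/2}$. The minimal errors for this space satisfy $n^\alpha e_n\to\kappa|\Omega|^{1/p}$, and asymptotically optimal points equidistribute on $\Omega$.

*Proof.* Restriction from the native space with $\hat\Phi=(1+|\xi|^{2\tau})^{-1}$ is a contraction into $H^\tau(\Omega)$. So the error of every point set is at least its error for this kernel, which has amplitude $1$. This gives the lower bound.

For the upper bound, repeat Step 1 with Euclidean cubes in $O=\Omega$, noting that $|\partial\Omega|=0$. Use (S1) in place of Lemma 8, and treat the remainder $R$ by means of a bounded extension operator.

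The two limits agree. Hence asymptotically optimal points for $H^\tau(\Omega)$ are also asymptotically optimal for the kernel, and Theorem 10 gives their distribution. ∎

#### 4.3.2 Efficiency and limit distributions of greedy points

From now on $q=\infty$, so that $\alpha=1/p=s/d$. The next proof estimates a determinant, as in DeVore, Petrova and Wojtaszczyk (2013). The exact asymptotics of $e_n$ turn this estimate into a comparison with optimal points on the same set.

**Theorem 12.** Let $k$ have a principal part, and let $\Omega$ be relatively compact with $|\overline\Omega|>0$. Let $\theta\in(0,1)$ be the solution of
$$
\theta-1-\log\theta=\frac{G}{2\alpha},\qquad G:=1+\log\frac{1+2\alpha}{\gamma^2}.
$$
Every weak $P$-greedy sequence (3) satisfies $\sigma_n\le(1+o(1))\,e_{\lfloor\theta n\rfloor}(\Omega)$. Every weak limit point $\nu$ of its empirical measures satisfies $\nu\ge\theta\mu$, where $\mu=\omega/\omega(M)$. In particular,
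$$
\sup_{A\text{ Borel}}|\nu(A)-\mu(A)|\le1-\theta\le\sqrt{G/\alpha}.
$$

*Proof.* Write $e_i=e_i(\Omega)$ and $\Lambda:=\lim_n n^\alpha e_n>0$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the kernel matrix of $X_n$. Its Cholesky factorization gives
$$
\prod_{j=1}^n\lambda_j=\prod_{i=0}^{n-1}P_{X_i}(x_{i+1})^2\ge\gamma^{2n}\prod_{i=0}^{n-1}\sigma_i^2 .
$$
The tail $\sum_{j>i}\lambda_j$ is the least sum of squared distances of $k(\cdot,x_1),\dots,k(\cdot,x_n)$ from a subspace of dimension at most $i$. It is therefore at most $ne_i^2$. Summation by parts gives
$$
\sum_{j=1}^nj^{2\alpha+1}\lambda_j\le n\sum_{i=0}^{n-1}\big((i+1)^{2\alpha+1}-i^{2\alpha+1}\big)e_i^2=(2\alpha+1+o(1))\Lambda^2n^2 .
$$
By the inequality of arithmetic and geometric means and Stirling's formula,
$$
\frac1n\sum_{j=1}^n\log\lambda_j\le\log\big((2\alpha+1)\Lambda^2n^{-2\alpha}\big)+2\alpha+1+o(1).
$$
Also $\frac1n\sum_{i<n}\log e_i^2=\log(\Lambda^2n^{-2\alpha})+2\alpha+o(1)$. Hence
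$$
\limsup_n\frac1n\sum_{i<n}\log\frac{\sigma_i}{e_i}\le\frac G2 .
\tag{12}
$$

All terms in (12) are nonnegative, and $\sigma_i$ is nonincreasing. Suppose that $\sigma_n\ge\Lambda(tn)^{-\alpha}$ for some $t\in(0,1)$ and infinitely many $n$. The terms with $tn\le i<n$ then give
$$
\frac G2\ge\alpha\int_t^1\log\frac ut\,du=\alpha(t-1-\log t),
$$
so $t\ge\theta$. Thus $\limsup_nn^\alpha\sigma_n\le\Lambda\theta^{-\alpha}$, which is the first assertion.

Now (10) with $O_2=\emptyset$ gives $\nu(O)\ge\theta\mu(O)$ for all open $O$, hence for all Borel sets. Both measures have mass one, so they differ by at most $1-\theta$ on any set. Finally, $\theta-1-\log\theta\ge(1-\theta)^2/2$. ∎

For fixed $\gamma$ we have $\theta\to1$ as $\tau/d\to\infty$. In this regime the greedy algorithm needs only a small fraction more points than an optimal choice.

#### 4.3.3 Separation of greedy points

It remains to describe greedy points at the scale of their spacing. This requires only norm equivalence and includes sets of measure zero.

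Let $h_n:=\sup_{x\in\Omega}\operatorname{dist}(x,X_n)$ be the fill distance. The points are *quasi-uniform* if their mutual distances in $X_n$ are at least $ch_n$, with $c>0$ independent of $n$. Let $\mathcal N(\rho)$ be the least number of balls of radius $\rho$ that cover $\Omega$, and put
$$
\rho_n:=\sigma_n^{1/s},\qquad D_s:=\binom{\lfloor s\rfloor+d}{d}.
$$

**Theorem 13.** Let $\mathcal H$ be norm equivalent to $H^\tau(\mathbb R^d)$, and let $\Omega\subset\mathbb R^d$ be bounded and infinite. For every weak $P$-greedy sequence and $n\ge1$, statements 1 and 2 hold with constants depending only on $k$, $\gamma$ and $\operatorname{diam}\Omega$.

1. We have $h_n\le C\rho_n$, and any $D_s+1$ points of $X_{n+1}$ form a set of diameter at least $c\rho_n$.
2. We have $cn\le\mathcal N(\rho_n)\le Cn$. Every nonempty $X\subset\Omega$ with $\sup_\Omega P_X\le\sigma_n$ has at least $cn$ points.

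The number $D_s$ cannot be lowered:

3. There is a bounded open set on which, for every weak $P$-greedy sequence, some $D_s$ points of $X_{n+1}$ have diameter $o(h_{n+1})$ along a subsequence.

In particular, weak $P$-greedy points are quasi-uniform on all bounded infinite sets if and only if $\tau<d/2+1$.

*Proof.* A bump of height $1$ and radius $t\le\operatorname{diam}\Omega$ has norm at most $Ct^{-s}$. Hence
$$
P_X(x)\ge c\operatorname{dist}(x,X)^s\qquad(x\in\Omega,\ \emptyset\ne X\subset\Omega),
\tag{13}
$$
and $h_n\le C\rho_n$ follows.

For the separation we use a triangular elimination, as in Buffa et al. (2012). Let $i_0<\dots<i_{D_s}\le n+1$, and let the corresponding points have diameter $\ell$. There are numbers $c_j$ with $\max_j|c_j|=1$ such that $\sum_jc_ju(x_{i_j})=0$ for all polynomials $u$ of degree at most $\lfloor s\rfloor$.

The space $H^\tau$ embeds into the Hölder–Zygmund space of order $s$. So on a ball of radius $\ell$, each $f\in\mathcal H$ is within $C\ell^s\|f\|$ of such a polynomial (Triebel, 1992). Therefore
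$$
\Big|\sum_jc_jf(x_{i_j})\Big|\le C\ell^s\|f\| .
$$
Let $v_i$ be the Newton basis function. It has norm $1$, vanishes on $X_{i-1}$, and satisfies $v_i(x_i)\ge\gamma\sigma_{i-1}$ and $\sup_\Omega|v_i|\le\sigma_{i-1}$. Insert $f=v_{i_j}$ and divide by $\sigma_{i_j-1}\ge\sigma_n$ to get
$$
\gamma|c_j|\le\sum_{j'>j}|c_{j'}|+C\ell^s/\sigma_n .
$$
Descending induction gives $|c_j|\le C'\ell^s/\sigma_n$ for all $j$. Thus $\ell\ge c\rho_n$, which proves statement 1.

Statement 1 gives $\mathcal N(2C\rho_n)\le n\le D_s\,\mathcal N(c\rho_n/3)$. In $\mathbb R^d$, changing the radius by a fixed factor changes $\mathcal N$ by a bounded factor. Together with (13), this proves statement 2.

For statement 3 let $z_l:=(4^{-l},0,\dots,0)$, $R_l:=4^{-l}/2$ and $t_l:=2^{-l}R_l$. The open balls $B(z_l,R_l)$ are disjoint. Put $\Omega:=\bigcup_{l\ge1}B(z_l,t_l)$. Since $|\Omega|>0$, both $\rho_n$ and $h_n$ have order $n^{-1/d}$. In particular, each ball receives infinitely many points.

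Let $x_{n+1}$ be the $D_s$-th point selected in $B(z_l,t_l)$, and use the variable $y=(x-z_l)/t_l$. Choose a polynomial $u(y)$ of degree at most $\lfloor s\rfloor$ that vanishes at the earlier points in this ball and has $\sup_{|y|<1}|u|=1$. Take $\chi\in C_c^\infty(B(0,1))$ equal to $1$ on $B(0,1/2)$, and set
$$
F:=\frac1l\sum_{i=1}^lF_i,\qquad F_i(y):=\chi(2^{-i}y)\,u(y).
$$
Then $F=u$ on the unit ball. In the original variable, $F$ is supported in $B(z_l,R_l)$ and vanishes on $X_n$.

Since $\deg u\le s$, the functions $2^{-is}\chi(y)u(2^iy)$ form a bounded set of Schwartz functions. Hence
$$
|\xi|^\tau|\hat F_i(\xi)|\le C|\xi|^{-d/2}\min\{2^i|\xi|,(2^i|\xi|)^{-1}\}.
$$
The sum over $i$ is at most $C|\xi|^{-d/2}\min\{2^l|\xi|,1,|\xi|^{-1}\}$, so $[F]^2\le C/l$. Returning to the variable $x$ and using (S4), we get $\|F\|\le Ct_l^{-s}l^{-1/2}$. Thus $\sigma_n\ge c\,l^{1/2}t_l^s$, which gives $t_l=o(\rho_n)=o(h_{n+1})$ as $l\to\infty$.

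The last assertion follows because $D_s=1$ exactly when $s<1$. ∎

For example, if $\mathcal N(\rho)$ has order $\rho^{-d_0}$ with $d_0>0$, then both $\sigma_n$ and $e_n(\Omega)$ have order $n^{-s/d_0}$.

## 5 Comparison with numerical experiments

We report no new computations, but (11) can be compared with the data in Figure 2 of Wenzel, Santin and Haasdonk (2022). They run $P$-greedy on $\Omega=[0,1]^2$ and on $\tilde\Omega=\{x\in\Omega:|x|>1\}$, which has two cusps and area $1-\pi/4$. The table lists the ratio $\sigma_n(\tilde\Omega)/\sigma_n(\Omega)$ from their data next to the limit in (11).

| Matérn kernel | $n=100$ | $n=250$ | $n=500$ | $(1-\pi/4)^{s/2}$ |
|---|---|---|---|---|
| $\tau=3/2$ | 0.731 | 0.689 | 0.693 | 0.681 |
| $\tau=5/2$ | 0.386 | 0.335 | 0.335 | 0.315 |

The volume accounts for nearly all of the observed gain. Since (11) is proved for optimal points and the data concern greedy points, this agreement is only an observation.

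## 6 Conclusion

For Sobolev kernels with a principal part, the leading term of the minimal error is an integral over the set, or over its closure for the uniform norm. When this integral is positive, its integrand determines the limit density of optimal points. No regularity of the boundary is needed. Weak greedy points are optimal up to a factor in their number, and they form clusters of at most $D_s$ points.

Two questions remain open. We do not know the value of $\kappa$ for $d\ge2$, nor whether lattice patterns attain it. We also do not know under which conditions $n^{s/d}\sigma_n$ converges for the greedy algorithm.

## Appendix A: Technical proofs

*Proof of (S5).* Put $u=\nabla^lf$ and write $\nabla^l(\chi f)=\chi u+R$. If $\beta=0$, then $\|R\|_{L^2}\le C\|f\|_{H^{l-1}(T)}$. If $\beta>0$, then $\|R\|_{H^1}\le C\|f\|_{H^l(T)}$, and for $x,y\in T$,
$$
|\chi(x)u(x)-\chi(y)u(y)|\le\sup|\chi|\,|u(x)-u(y)|+C|x-y|\,|u(y)| .
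$$
The last term contributes at most $C\|u\|_{2,T}$ to the seminorm. So do the pairs with one point outside $T$, because $\operatorname{supp}\chi$ has positive distance from $\partial T$. In both cases,
$$
[\chi f]\le\sup|\chi|\,[f]_T+C\|f\|_{H^{\lceil\tau\rceil-1}(T)} .
$$
Ehrling's lemma bounds the last term by $\zeta[f]_T+C'\|f\|_{2,T}$. ∎

*Proof of Lemma 7.*

1. With $w=\hat\Phi^{-1/2}$ we have $\|f\|^2=(2\pi)^{-d}\int w^2|\hat f|^2$. For every $\zeta>0$ this gives
$$
\big|a^2\|f\|^2-[f]^2\big|\le\zeta[f]^2+C_\zeta\|f\|_{2,\mathbb R^d}^2 .
$$
So (A2) follows from (S4). The operator $m_\chi$ is bounded because $\mathcal H=H^\tau(\mathbb R^d)$. Under $f\mapsto w\hat f$, the operator $m_\chi-m_\chi^*$ has integral kernel
$$
(2\pi)^{-d}\,\hat\chi(\xi-\xi')\Big(\frac{w(\xi)}{w(\xi')}-\frac{w(\xi')}{w(\xi)}\Big).
$$
This is dominated by the integrable convolution kernel $C|\hat\chi(\xi-\xi')|(1+|\xi-\xi'|)^\tau$. It tends to zero as $|\xi|\to\infty$, uniformly for bounded $\xi-\xi'$. By Schur's test the operator is a norm limit of Hilbert–Schmidt operators, which gives (A1).

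2. The map $f\mapsto bf$ is an isometry between the two native spaces and commutes with $m_\chi$. This gives (A1). For $f$ supported near $z$ we can write $f/b-f/b(z)=\chi f$, with a fixed test function $\chi$ of arbitrarily small supremum. Now (S5) and (S4) give (A2).

3. We use the standard pseudodifferential calculus (Taylor, 1981). The native inner product is $\langle Af,g\rangle_{L^2}$. The commutator $[A,\chi]$ has order $2\tau-1$, so it is compact from $H^\tau$ to $H^{-\tau}$. This gives (A1).

   Take a chart centered at $z$ and isometric there. Make it volume-preserving by replacing the first coordinate with the integral of the volume density in that direction. In this chart the principal symbol of $a(z)^2A-(1-\Delta)^\tau$ vanishes at $z$. For $f$ supported near $z$, Gårding's inequality bounds the modulus of its quadratic form by $\zeta\|f\|_{H^\tau}^2+C_\zeta\|f\|_{L^2}^2$. Again (S4) gives (A2).

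4. Let $\hat\Phi(\xi)=c(\lambda^2+|\xi|^2)^{-\tau'}$ with $\tau'=\tau+(d'-d)/2$. Straighten the submanifold locally and integrate the symbol over the conormal variables. This shows that the restricted kernel defines a classical pseudodifferential operator with principal symbol
$$
c\,(2\pi)^{d-d'}\int_{\mathbb R^{d'-d}}(|\xi|^2+|\xi'|^2)^{-\tau'}d\xi'=a^2|\xi|^{-2\tau}
$$
for a constant $a>0$. The operator is elliptic and positive definite, so its inverse is an operator $A$ as in part 3. ∎
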